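\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Stability Analysis of Frame Slotted Aloha}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Chen gave stability conditions for Frame Slotted Aloha (FSA) when the frame length is a function of the backlog and up to $M$ packets can be decoded per slot. We prove their four theorems by one short argument that needs only the mean and the variance of the number of packets delivered in a frame. As in their work, arrivals per slot are independent and identically distributed with finite mean, and the backlog Markov chain is irreducible and aperiodic. The main observation is that, in the instability region and after truncating the arrivals, the variance of a step from a large backlog is at most a constant $Q$ times its drift. The reciprocal of $Q$ plus the backlog is then a supermartingale outside a finite set. This single estimate covers both reception models and all frame length regimes. It also gives transience at every arrival rate strictly above the threshold, without the assumption of Poisson arrivals.
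\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

In Frame Slotted Aloha (FSA), each waiting packet is sent in one random slot of the current frame, and the packets that are not decoded try again in the next frame. A receiver with single packet reception (SPR) decodes a slot only if it holds one packet. A receiver with multipacket reception (MPR) decodes any slot holding at most $M$ packets. The protocol is used, for instance, to identify RFID tags, and a basic question is how much traffic it can carry before the backlog grows without bound.

Yu and Chen~\cite{YC14} answered this question in terms of the ratio $\alpha$ of backlog to frame length. Their main theorem places the threshold at $\alpha e^{-\alpha}$ packets per slot under SPR, and its MPR counterpart places it at $e^{-\alpha}\sum_{x=1}^{M}\alpha^x/(x-1)!$. Two further theorems give transience, for Poisson arrivals, in parts of the instability region.

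Stability below the threshold follows quickly from the sign of the drift. The difficulty lies above the threshold. One frame can remove a large part of the backlog, and for chains with such jumps a positive drift does not by itself imply instability. In~\cite{YC14} this is approached through a nonergodicity criterion and, for transience, through case-by-case estimates of the transition probabilities. We show that one variance bound can replace both.

\subsection{Summary of Contributions}

We work in the model of~\cite{YC14}: arrivals are i.i.d.\ with finite mean, and the backlog chain is irreducible and aperiodic. Our contributions are the following.
\begin{itemize}
\item Firstly, we prove instability and transience together, from a variance bound and an algebraic identity. The argument never computes a transition probability, and it is the same for SPR and MPR and for short, proportional and long frames.
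\item Secondly, we obtain all four theorems of~\cite{YC14} from textbook facts alone. The drift criteria that we need take a few lines each and are proved where they are used.
\item Thirdly, the same proof removes three restrictions from the transience theorems of~\cite{YC14}. Arrivals need not be Poisson. For backlog $h$, short frames may have any length $o(h)$, not only $o(h^{1-\epsilon})$. Under MPR the arrival rate need only exceed the threshold, not the larger number $\alpha$.
\end{itemize}

\subsection{Paper Organisation}

Section~\ref{sec:related} describes the earlier proof and the origin of our tools. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:results} states the results. They are proved in Section~\ref{sec:proofs}, apart from one calculus lemma, which is proved in the appendix. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

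Three lines of work bear on our proof.

\textbf{Stability of FSA.} The model, the thresholds and the order of the optimal ratio $\alpha$ are those of Yu and Chen~\cite{YC14}, who build on the analysis of slotted Aloha with MPR by Ghez \textit{et al.}~\cite{GVS88}. For instability they use Kaplan's criterion~\cite{Kap79}, through a lower bound on the downward part of the drift~\cite{SHT83}. That route calls for a bound independent of the backlog $h$, while the bound $-\min(h,L)$ derived there is of this kind only for bounded frame length $L$. For transience they apply the criterion of Mertens \textit{et al.}~\cite{MSZ78} to the function $(h+1)^{-\theta}$. They treat three regimes for each reception model, one of them in three subcases, using the distribution of the number of successes, a Poisson approximation to it, Poisson tail bounds and an appendix of remainder estimates. None of these estimates is needed below. Our comparisons and theorem numbers refer to the arXiv text~\cite{YC14}. The journal version~\cite{YC17}, whose proofs we have not examined, considers $p$-persistent FSA; Remark~\ref{rem:p} covers this variant.

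\textbf{Drift criteria.} Our ergodicity argument is the classical one of Foster~\cite{Fos53} and Pakes~\cite{Pak69}, whose criterion is also the one used in~\cite{YC14}. Deducing transience from a bounded supermartingale is equally classical~\cite{Fos53,MSZ78}. The idea of weighing drift against variance is due to Lamperti~\cite{Lam60} and was developed for growth models by Kersting~\cite{Ker86}. Kersting's criterion, as stated in~\cite[Theorem~2]{Ker16}, assumes a drift $o(h)$ and a moment of order greater than two, and both assumptions can fail for FSA. Truncation and reciprocal test functions are familiar devices for such models and for branching processes, and we claim no novelty for them.

\textbf{Bins and balls.} The occupancy numbers of different bins are negatively associated; see Joag-Dev and Proschan~\cite{JP83} and Dubhashi and Ranjan~\cite{DR98}. We need only the case of two bins, and we include its standard proof.

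In summary, the tools are old. What we add is a way of combining them that removes the case analysis from the study of FSA.

\section{System Model}
\label{sec:model}

We recall the model of~\cite{YC14}, making explicit that the frame length depends on the backlog.

\subsection{Random access model in FSA}

A frame that begins with $h$ backlogged packets has $L=L(h)$ slots, where $L(\cdot)$ is any fixed function with positive integer values. We write $\alpha_h\triangleq h/L(h)$. Each of the $h$ packets picks a slot uniformly and independently. All packets in a slot are delivered if there are at most $M$ of them, and otherwise none is. The integer $M\ge1$ is fixed, and SPR is the case $M=1$.

\subsection{Traffic model}

In slot $l$ of frame $i$, a number $A_{il}$ of new packets arrive, and they join the backlog for the next frame. The $A_{il}$ are independent copies of a nonnegative integer random variable $A$ with finite mean $\Lambda$. They are independent of the slot choices. No higher moment is assumed.

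\subsection{Packet success probability}

Given the backlog $h$, the number $x_l$ of packets in slot $l$ is binomial with parameters $h$ and $1/L$. The number of packets delivered in the frame is
\[
C=\sum_{l=1}^{L}x_l\,\mathbf 1\{x_l\le M\}\le h .
\]
Its mean $r_h$ satisfies, for $h>M$,
\begin{equation}
\label{eq:r}
\frac{r_h}{L}=\sum_{x=1}^{M}x\binom hx\Big(\frac1L\Big)^{x}\Big(1-\frac1L\Big)^{h-x}.
\end{equation}
The corresponding sum for a Poisson law of mean $\alpha$ is
\begin{equation}
\label{eq:Phi}
\Phi(\alpha)\triangleq\sum_{x=1}^{M}e^{-\alpha}\frac{\alpha^x}{(x-1)!}.
\end{equation}
We have $\Phi(0)=0$, and setting $\Phi(\infty)=0$ makes $\Phi$ continuous on $[0,\infty]$.

\section{Main Results}
\label{sec:results}

The results answer the three questions raised in~\cite{YC14}:
\begin{itemize}
\item \textbf{Q1}: Which arrival rates can FSA sustain?
\item \textbf{Q2}: Which ratio of backlog to frame length is best?
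\item \textbf{Q3}: What happens to the backlog at higher rates?
\end{itemize}

Let $X_i$ be the backlog when frame $i$ begins. Then $(X_i)_{i\ge0}$ is a homogeneous Markov chain on the nonnegative integers.

\begin{definition}[\cite{GVS88,YC14}]
The system is called stable when $(X_i)_{i\ge0}$ is ergodic, and unstable when it is not.
\end{definition}

As in~\cite{YC14}, the chain is assumed irreducible and aperiodic, so that ergodicity means positive recurrence. The assumption holds, for example, if $P\{A=k\}>0$ for all $k\ge0$ and $L(h)\ge2$ for $h>M$. It forces $\Lambda>0$, since otherwise the state $0$ would be absorbing.

\subsection{Results for FSA-SPR}

\begin{theorem}
\label{th:spr}
Let $M=1$, let the arrivals be i.i.d.\ with finite mean $\Lambda$, and let the backlog chain be irreducible and aperiodic. Suppose that $\alpha_h\to\alpha\in[0,\infty]$ as $h\to\infty$.
\begin{enumerate}
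\item If $0<\alpha<\infty$ and $\Lambda<\alpha e^{-\alpha}$, the system is stable. This threshold is largest exactly at $\alpha=1$.
\item The chain is transient, and hence the system is unstable, in each of the following cases: (a) $\alpha=\infty$; (b) $\alpha=0$; (c) $0<\alpha<\infty$ and $\Lambda>\alpha e^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Cases (a), (b) and (c) are the regimes written $L=o(h)$, $L=O(h)$ and $L=\Theta(h)$ in~\cite{YC14}, where $L=O(h)$ is defined to mean $L/h\to\infty$. Theorem~\ref{th:spr} thus gives Theorems~1 and~2 of that paper. Ratios $\alpha_h$ that do not converge are covered by the next two theorems, which include $M=1$.
\end{remark}

\subsection{Results for FSA-MPR}

\begin{theorem}
\label{th:stable}
Let $M\ge1$, let the arrivals be i.i.d.\ with finite mean $\Lambda$, and let the backlog chain be irreducible and aperiodic. The system is stable if
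\[
\Lambda<\liminf_{h\to\infty}\Phi(\alpha_h).
\]
Moreover, $\Phi$ has a unique maximiser $\alpha^*$, and $M/e\le(M!)^{1/M}\le\alpha^*\le M$.
\end{theorem}

\begin{theorem}
\label{th:transient}
With the same assumptions on the arrivals and the chain as in Theorem~\ref{th:stable}, the chain is transient, and hence the system is unstable, if
\[
\Lambda>\limsup_{h\to\infty}\Phi(\alpha_h).
\]
\end{theorem}

\begin{remark}
\label{rem:deduce}
If $\alpha_h\to\alpha$, both limits equal $\Phi(\alpha)$. For $\alpha\in\{0,\infty\}$ we have $\Phi(\alpha)=0<\Lambda$, so Theorem~\ref{th:transient} always applies. This gives Theorem~3 of~\cite{YC14}. It also gives Theorem~4 there, whose condition $\Lambda>\alpha$ implies $\Lambda>\Phi(\alpha)$ because $\Phi(\alpha)\le\alpha$. For $M=1$ we have $\Phi(\alpha)=\alpha e^{-\alpha}$ and $\alpha^*=1$, which gives Theorem~\ref{th:spr} above.
\end{remark}

\section{Stability Analysis of Frame Slotted Aloha with Single Packet and Multipacket Reception}
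\label{sec:proofs}

By Remark~\ref{rem:deduce}, it remains to prove Theorems~\ref{th:stable} and~\ref{th:transient}. Besides the Poisson limit of the binomial law, we use two textbook facts on irreducible chains~\cite[Ch.~XV]{Fel68}. If such a chain is not positive recurrent, then $P\{X_i=k\}\to0$ as $i\to\infty$ for each state $k$. If it is recurrent, then from any initial state it visits every state almost surely.

\subsection{Characterising the backlog Markov chain}

Given $X_i=h$, the next state is
\[
X_{i+1}=h-C+\sum_{l=1}^{L}A_{il},
\]
so the drift is
\begin{equation}
\label{eq:drift}
D_h\triangleq E[X_{i+1}-X_i\mid X_i=h]=L\Big(\Lambda-\frac{r_h}{L}\Big).
\end{equation}
The following two lemmas contain all that we need to know about $C$.

\begin{lemma}
\label{le:mean}
As $h\to\infty$, $r_h/L-\Phi(\alpha_h)\to0$.
\end{lemma}

\begin{proof}
By compactness, it suffices to consider subsequences along which $\alpha_h\to\alpha\in[0,\infty]$, and to show that $r_h/L\to\Phi(\alpha)$ along them. For finite $\alpha$, this is the Poisson limit applied to the $M$ terms of~\eqref{eq:r}. For $\alpha=\infty$, the term with index $x$ is at most $x\alpha_h^xe^{-(h-x)/L}\le x\alpha_h^xe^{x-\alpha_h}$, which tends to $0$.
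\end{proof}

\begin{lemma}
\label{le:var}
For all $h$ and $L$, $\Var C\le M^2L$.
\end{lemma}

\begin{proof}
Let $f$ be a nondecreasing function with values in $[0,M]$, and let $k\ne l$ be two slots. Given $x_k$, the number $x_l$ is binomial with parameters $h-x_k$ and $1/(L-1)$. Hence $g(x_k)\triangleq E[f(x_l)\mid x_k]$ is nonincreasing in $x_k$. With $x_k'$ an independent copy of $x_k$,
\[
\Cov\big(f(x_k),f(x_l)\big)=\tfrac12E\big[(f(x_k)-f(x_k'))(g(x_k)-g(x_k'))\big]\le0 .
\]
Therefore $\Var\sum_lf(x_l)\le\sum_l\Var f(x_l)\le LM^2/4$, and this is also true for $L=1$. Now
\[
C=\sum_{l=1}^{L}\min(x_l,M)-\sum_{l=1}^{L}M\,\mathbf 1\{x_l>M\}
\]
is a difference of two such sums. Each has standard deviation at most $M\sqrt L/2$, so $C$ has standard deviation at most $M\sqrt L$.
\end{proof}

\subsection{Stability analysis}

The location of the best ratio is a matter of calculus, and the next lemma is proved in the appendix.

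\begin{lemma}
\label{le:max}
The function $\Phi$ has a unique maximiser $\alpha^*$, and $M/e\le(M!)^{1/M}\le\alpha^*\le M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
By Lemma~\ref{le:mean}, \eqref{eq:drift} and $L\ge1$, there are $\delta>0$ and $H\ge1$ such that $D_h\le-\delta$ for $h\ge H$. Each of the finitely many other drifts is finite, so for some $b>0$,
\[
D_h\le-\delta+b\,\mathbf 1\{h<H\}\qquad\text{for all }h.
\]
Starting from $X_0=0$ and summing over $n$ frames gives
\[
0\le E[X_n]\le-n\delta+b\sum_{i=0}^{n-1}P\{X_i<H\}.
\]
Thus $P\{X_i<H\}$ does not tend to $0$, and the chain is positive recurrent. The claim on $\alpha^*$ is Lemma~\ref{le:max}.
\end{proof}

\subsection{System behavior in the instability region}

We use the test function $1/(Q+h)$. The large constant $Q$ keeps the denominator away from zero even when a frame clears the whole backlog. For this reason a variance bound suffices, and no tail estimate is needed.

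\begin{proof}[Proof of Theorem~\ref{th:transient}]
There are three steps.

\textbf{Step 1: Choice of constants.}
Since $E[\min(A,K)]\to\Lambda$ as $K\to\infty$, the hypothesis and Lemma~\ref{le:mean} provide integers $K,H\ge1$ and a number $\delta>0$ such that
\begin{equation}
\label{eq:gap}
E[\min(A,K)]-\frac{r_h}{L}\ge\delta\qquad\text{for all }h\ge H .
\end{equation}
Set $Q\triangleq(M^2+K^2)/\delta$.

\textbf{Step 2: One frame.}
Condition on $X_i=h\ge H$, and let
\[
Y\triangleq Q+h-C+\sum_{l=1}^{L}\min(A_{il},K),\qquad m\triangleq E[Y].
\]
As $C\le h$, we have $Q\le Y\le Q+X_{i+1}$. By~\eqref{eq:gap}, $m\ge Q+h+\delta L$. By Lemma~\ref{le:var} and independence, $\Var Y\le M^2L+K^2L=Q\delta L$. Taking expectations in the identity
\[
\frac1Y=\frac1m-\frac{Y-m}{m^2}+\frac{(Y-m)^2}{m^2\,Y}
\]
therefore gives
\begin{equation}
\label{eq:super}
E\Big[\frac1{Q+X_{i+1}}\Bigm|X_i=h\Big]
\le E\Big[\frac1Y\Big]
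\le\frac1m+\frac{\Var Y}{m^2Q}
\le\frac{m+\delta L}{m^2}
\le\frac1{m-\delta L}
\le\frac1{Q+h}.
\end{equation}

\textbf{Step 3: Escape.}
Start from $X_0=H$, and let $\tau$ be the first time at which $X_i\le H-1$. By~\eqref{eq:super}, $1/(Q+X_{\min(n,\tau)})$ is a positive supermartingale. Hence, for every $n$,
\[
\frac{P\{\tau\le n\}}{Q+H-1}\le E\Big[\frac1{Q+X_{\min(n,\tau)}}\Big]\le\frac1{Q+H}.
\]
It follows that $P\{\tau=\infty\}\ge1/(Q+H)$. With positive probability the chain never visits $0$, so it is transient.
\end{proof}

\begin{remark}
The conditions of~\cite{YC14} are stated for $h\to\infty$, and we read them as strict inequalities in the limit, as the proofs there do. They cannot be read state by state. Take $M=1$, $L(h)=h+1$ and Poisson arrivals with $\Lambda=1/e$. Then $\Lambda>\Phi(\alpha_h)$ for every $h$, yet
\[
D_h=(h+1)\big[e^{-1}-(1+1/h)^{-h}\big]\to-\frac1{2e},
\]
so the proof of Theorem~\ref{th:stable} shows that this system is stable.
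\end{remark}

\begin{remark}
\label{rem:p}
Suppose that each backlogged packet takes part in a frame only with a fixed probability $p\in(0,1]$, independently of everything else. Then $x_l$ is binomial with parameters $h$ and $p/L$, and given $x_k$ it is binomial with parameters $h-x_k$ and $p/(L-p)$. With these substitutions and $\alpha_h\triangleq ph/L(h)$, the three theorems and their proofs are unchanged.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the stability and transience theorems of Yu and Chen from two moments of the number of packets delivered in a frame. The mean locates the threshold. Above it, the drift at large backlogs is at least a constant times the frame length, while the variance with truncated arrivals is at most a constant times the frame length. The frame length thus cancels from the comparison, which is why no separate regimes arise. For an irreducible aperiodic backlog chain, this gives transience strictly above the threshold for all i.i.d.\ arrivals of finite mean. Like~\cite{YC14}, we make no general claim at the threshold itself.

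\appendices
\section{Proof of Lemma~\ref{le:max}}

\begin{proof}
As in~\cite{YC14}, we start from the derivative of~\eqref{eq:Phi}. For $\alpha>0$,
\[
\Phi'(\alpha)=e^{-\alpha}\Bigg[\sum_{j=0}^{M-1}\frac{\alpha^j}{j!}-\frac{\alpha^M}{(M-1)!}\Bigg]
=e^{-\alpha}\frac{\alpha^M}{M!}\sum_{k=1}^{M}\bigg[\frac{M(M-1)\cdots(M-k+1)}{\alpha^k}-1\bigg].
\]
The $k$th term of the last sum is strictly decreasing in $\alpha$. It vanishes at the geometric mean of the $k$ largest of the numbers $1,\dots,M$, which lies in $[(M!)^{1/M},M]$. So $\Phi'$ changes sign exactly once, from positive to negative, at a point of this interval. Finally, $e^M\ge M^M/M!$ gives $(M!)^{1/M}\ge M/e$.
\end{proof}

\end{document}
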